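\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{tablex}[theorem]{Table}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}

\title{\sc On the Convergence of Universal Priors\\
on Non-Random Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The total Hellinger distance between the predictions of a universal prior
and those of a computable measure $\mu$ has finite $\mu$-expectation. We ask
what a finite total says about an individual sequence. If the predictor is a
computable measure for which the sequence is random, Vovk's criterion shows
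that the sequence is Martin-L\"of random for $\mu$. We show that this fails
for enumerable semimeasures, and determine by how much. Let $d_n$ be the
randomness deficiency and $H_n$ the Hellinger sum after $n$ symbols. If the
conditional probabilities of $\mu$ are bounded away from zero, every
universal enumerable semimeasure, including Solomonoff's prior, satisfies
$d_n=O(n^{1/3}H_n^{2/3}+\log n)$ on every sequence. For the fair coin and a
recursive nondecreasing $g\geq0$, some universal enumerable semimeasure has a
finite Hellinger sum on some sequence with $d_n\geq g(n)-O(1)$ if and only if
$\sum_n(g(n)/n)^{3/2}<\infty$. The semimeasures we construct are universal in
the sense of dominance, but are not universal mixtures. For every universal
mixture the same test is exact for a one-sided version of the error. For
approximable priors the critical exponent is $1/2$ instead of $1/3$.
\end{abstract}

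\section{Introduction}

A forecasting hypothesis can be tested by comparing it with a forecaster whom
we trust. If the two nearly agree along the observed sequence, we expect the
hypothesis to be adequate for that sequence. Vovk \cite{Vov87} made this
precise for computable measures $\rho$ and $\mu$ that are positive on all
strings: a sequence that is Martin-L\"of (M.L.) random for $\rho$ is M.L.\
random for $\mu$ exactly when the Hellinger distances between their
predictions have a finite sum.

A universal prior $\rho$ looks like the ideal forecaster for such a
comparison, since it is adequate for every sequence. Solomonoff \cite{Sol78}
bounded its expected total squared error, and Hutter \cite[Thm.10]{Hut03}
bounded its expected Hellinger sum. The sum is therefore finite with
$\mu$-probability one. But universal priors are only enumerable. Hutter
\cite[Sec.7]{Hut03} pointed out that this puts them outside the scope of
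Vovk's theorem. In a footnote he also doubted the assertion in
\cite[Thm.5.2.2]{LV97} that convergence of the predictions implies randomness.

Later work showed that randomness does not imply convergence. Hutter and
Muchnik \cite{HM07} proved this for some universal semimeasures, and Lattimore
and Hutter \cite{LH15} for all universal mixtures. In the opposite direction,
the closest earlier result is \cite[Thm.10]{HM07}: predictions can converge on
a non-random sequence. That statement does not concern the Hellinger sum.
Convergence without a finite sum fails to imply randomness even for computable
predictors, by Vovk's criterion itself. The extensions of the criterion in
\cite{Fuj08,Vov09} assume that the forecasts are computable or are announced
to the tester. To our knowledge it was not known whether a \emph{finite sum}
for a universal prior implies randomness. The Cauchy--Schwarz inequality only
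limits the randomness deficiency to $o(\sqrt n)$.

We show that for the fair coin the largest possible deficiency is of order
$n^{1/3}$, up to logarithmic factors that are described by an exact series
test. For example, there are a universal enumerable semimeasure $\rho$ and a
sequence $\omega$ such that
\[
  \sum_{t=1}^\infty\big(\rho(1|\omega_{<t})-\tfrac12\big)^2<\infty
  \qquad\text{and}\qquad
  \sum_{t=1}^n\big(\omega_t-\tfrac12\big)=\Theta\Big(\frac{n^{2/3}}{\ln n}\Big).
\]
The predictor agrees with the fair coin up to a finite total error, although
the sequence violates the law of the iterated logarithm by a polynomial
factor. A matching lower bound on the error holds for all universal enumerable
semimeasures. As a consequence, the estimable, enumerable and approximable
levels of the hierarchy in \cite{Hut03} have three different critical
exponents, namely $0$, $1/3$ and $1/2$.

Universality here means dominance, as in \cite{Hut03}. For Solomonoff's
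mixture itself we prove the lower bound, and we show that it is sharp for a
one-sided error. Whether it is sharp for the Hellinger error of that mixture
is left open.

\para{Contents}
Section~\ref{secDef} fixes the concepts and recalls Vovk's criterion.
Section~\ref{secRes} states the results and derives the series test.
Section~\ref{secLow} proves the lower bound from a maximal inequality for
increasing sequences of semimeasures. Section~\ref{secEx} constructs the
matching examples, and Section~\ref{secAppr} treats approximable priors.
Section~\ref{secConc} contains conclusions.

\para{Notation}
Strings $x,y,z$ and infinite sequences $\omega$ are over a finite alphabet
$\X$. The length of $x$ is $l(x)$, the empty string is $\epsilon$, and
$x_{1:n}=x_1\dots x_n$ and $x_{<n}=x_{1:n-1}$. A string counts as a prefix of
itself, and the strings $xa$ with $a\in\X$ are the children of $x$. For a bit
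$a$ we put $\bar a=1-a$. The fair coin is $\lambda(x)=2^{-l(x)}$. We write
$u_+=\max\{u,0\}$, and $K$ for prefix complexity.

\section{Universal Priors and Randomness}\label{secDef}

We use the computability terms of \cite{Hut03}. A function is
\emph{recursive} if it is rational-valued and computed exactly by an
algorithm. It is \emph{approximable} if it is the pointwise limit of a
recursive sequence of functions, and \emph{enumerable} if this sequence can be
chosen nondecreasing. It is \emph{estimable} if both it and its negative are
enumerable.

\begin{definition}[Universal semimeasures]
A semimeasure is a function $\rho:\X^*\to[0,1]$ with
$\rho(x)\geq\sum_a\rho(xa)$. It is additive at $x$ if equality holds there. It
is a measure if it is additive everywhere and $\rho(\epsilon)=1$. Its
predictions are $\rho(a|x)=\rho(xa)/\rho(x)$. An enumerable semimeasure $\rho$
is universal if for every enumerable semimeasure $\eta$ there is a $w>0$ with
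$\rho\geq w\eta$.
\end{definition}

Levin \cite{ZL70} constructed a uniformly enumerable list
$\eta_1,\eta_2,\dots$ of semimeasures in which $\eta_i$ is the function
enumerated by program $i$ whenever that function is a semimeasure. A
\emph{universal mixture} is a sum $\xi=\sum_iw_i\eta_i$ with enumerable
weights $w_i>0$ and $\sum_iw_i\leq1$. We fix one and call it $M$. This is the
mixture form of Solomonoff's prior; see \cite{WSH11} for its relation to the
machine form.

Every enumerable semimeasure $\rho$ has a \emph{standard approximation}: a
recursive sequence of semimeasures $\rho_s\nearrow\rho$ with $\rho_s(x)=0$ for
$l(x)>s$. Given recursive $0\leq\phi(x,s)\nearrow\rho(x)$, it is obtained by
setting $\rho_s(x)=\max\{\phi(x,s),\sum_a\rho_s(xa)\}$ for $l(x)\leq s$.

We call $\omega$ \emph{$\rho$-random} if there is a constant $c$ such that
\begin{equation}\label{eqRand}
  M(\omega_{1:n})\leq c\,\rho(\omega_{1:n})\qquad\text{for all }n.
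\end{equation}
For an estimable measure this is M.L.\ randomness \cite{Lev73}. If $\rho$
dominates $M$, then every sequence is $\rho$-random, with the same $c$.

\begin{definition}[Deficiency and prediction errors]
Let $\mu$ be an estimable measure that is positive on all strings, let $\rho$
be a semimeasure, and let $\omega$ be $\rho$-random. The randomness
deficiency, the Hellinger error and the overshoot are
\[
  d_n=\ln\frac{M(\omega_{1:n})}{\mu(\omega_{1:n})},\qquad
  h_t=\sum_{a\in\X}\Big(\sqrt{\rho(a|\omega_{<t})}
                        -\sqrt{\mu(a|\omega_{<t})}\Big)^2,
\]
\[
  e_t=\Big(\frac{\rho(\omega_t|\omega_{<t})}
                {\mu(\omega_t|\omega_{<t})}-1\Big)_+^2 .
\]
We put $H_n=\sum_{t\leq n}h_t$ and $E_n=\sum_{t\leq n}e_t$ for $n\leq\infty$.
\end{definition}

The deficiency is bounded below, and it is bounded above exactly on the
$\mu$-random sequences. The overshoot is one-sided: it counts only those times
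at which $\rho$ gives the observed symbol more probability than $\mu$ does.

\begin{theorem}[Vovk's criterion \cite{Vov87}]\label{thVovk}
Let $\mu$ and $\rho$ be estimable measures that are positive on all strings. A
$\rho$-random sequence is $\mu$-random if and only if $H_\infty<\infty$.
\end{theorem}

For quantitative statements we assume that
\begin{equation}\label{eqGamma}
  \mu(a|x)\geq\gamma>0\qquad\text{for all $a$ and $x$.}
\end{equation}
Then $e_t\leq\gamma^{-2}$. Since $|p-q|\leq2|\sqrt p-\sqrt q|$ on $[0,1]$, we
also have
\begin{equation}\label{eqEH}
  e_t\leq4\gamma^{-2}h_t .
\end{equation}

Two bounds on $d_n$ are at hand. For any $\rho$, the chain rule,
\eqref{eqRand} and $\ln r\leq(r-1)_+$ give
\begin{equation}\label{eqCS}
  d_n\leq\sum_{t\leq n}\sqrt{e_t}+O(1)\leq\sqrt{nE_n}+O(1).
\end{equation}
For an estimable measure $\rho$, Vovk considers the measure whose predictions
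are proportional to $\rho(a|x)^2/\mu(a|x)$. Its normalizing factor at time $t$
is at most $1+4h_t/\gamma$. Since $M$ dominates it,
$d_n\geq2d_n-4H_n/\gamma-O(1)$, that is,
\begin{equation}\label{eqLin}
  d_n\leq4H_n/\gamma+O(1).
\end{equation}
If $\rho$ is only enumerable, this auxiliary measure need not be enumerable,
and the argument breaks down.

\section{Prediction Error versus Deficiency}\label{secRes}

For enumerable semimeasures the correct bound lies strictly between
\eqref{eqCS} and \eqref{eqLin}.

\begin{theorem}[Lower bound on the error]\label{thLow}
Let $\mu$ be an estimable measure satisfying \eqref{eqGamma}, let $\rho$ be an
enumerable semimeasure, and let $\omega$ be $\rho$-random. (If $\rho$ is
universal, $\omega$ is arbitrary.) Then
\begin{itemize}
\item[$i)$] $d_n\leq C\,n^{1/3}E_n^{2/3}+O(\log(n+1))$,
\item[$ii)$] $\sum_{n=1}^\infty\big((d_n)_+/n\big)^{3/2}\leq C\,E_\infty+O(1)$,
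\item[$iii)$] $E_\infty<\infty$ implies $d_n=o(n^{1/3})$.
\end{itemize}
The constant $C$ depends only on $\gamma$. The constants in $O(\cdot)$ depend
only on $\mu$, $\rho$, $M$ and the constant in \eqref{eqRand}. By
\eqref{eqEH}, the same statements hold with $H$ in place of $E$.
\end{theorem}

Thus a deficiency $d$ well above $\log n$ forces a cumulative error of order
at least $d^{3/2}/\sqrt n$, whereas \eqref{eqCS} gives only $d^2/n$.

For the overshoot, assumption \eqref{eqGamma} cannot simply be dropped. If
$\mu(1|x_{<t})=\frac12t^{-3/5}$, $\rho=M$ and $\omega=000\dots$, then
$e_t\leq t^{-6/5}$ is summable, while $d_n=\Theta(n^{2/5})$.

\begin{theorem}[Small error on non-random sequences]\label{thEx}
Let $\X=\{0,1\}$ and $\mu=\lambda$. Let $\delta_t\in[0,\frac13]$ and
$\alpha_t\in(0,1]$ be recursive with $\sum_t\alpha_t\delta_t^3<\infty$, and
let $\nu$ be the measure with $\nu(1|x_{<t})=\frac12(1+\delta_t)$.
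\begin{itemize}
\item[$i)$] There are a universal enumerable semimeasure $\rho$ and a
$\nu$-random $\omega$ such that $\sum_t\alpha_th_t<\infty$ and $\rho$ is
additive at all prefixes of $\omega$.
\item[$ii)$] For every universal mixture $\rho$ there is a $\nu$-random
$\omega$ with $\sum_t\alpha_te_t<\infty$.
\item[$iii)$] Every $\nu$-random $\omega$ has
$d_n\geq\frac16\sum_{t\leq n}\delta_t^2-O(1)$.
\end{itemize}
\end{theorem}

Note that $h_t$, $e_t$ and $d_n$ refer to the fair coin, although $\omega$ is
random for the biased coin $\nu$. The deficiency accumulates the squares of
the biases, while the error is governed by their cubes.

For the example in the introduction take $\alpha_t=1$ and
$\delta_t=\Theta(t^{-1/3}/\ln(t+1))$. By Hoeffding's inequality and the
effective Borel--Cantelli lemma, a $\nu$-random sequence has
$\sum_{t\leq n}(\omega_t-\frac12)=\frac12\sum_{t\leq n}\delta_t+O(n^{3/5})$,
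which is $\Theta(n^{2/3}/\ln n)$.

The weights $\alpha_t$ cover growing errors. For rational
$0\leq\theta<\frac13$ take $\delta_t=\Theta(t^{-\theta})$ and
$\alpha_t=\Theta(t^{3\theta-1}/\ln^2(t+1))$. Then
$H_n=O(n^{1-3\theta}\ln^2n)$ and $d_n=\Omega(n^{1-2\theta})$. So
Theorem~\ref{thLow}$(i)$ is attained throughout this range, up to a factor
$O(\ln^{4/3}n)$. For finite total error there is no gap at all.

\begin{corollary}[Series test]\label{corTest}
Let $\mu=\lambda$, and let $g\geq0$ be recursive and nondecreasing. The
following are equivalent.
\begin{itemize}
\item[$a)$] $\sum_n(g(n)/n)^{3/2}<\infty$.
\item[$b)$] Some universal enumerable semimeasure has $H_\infty<\infty$ on
some sequence with $d_n\geq g(n)-O(1)$.
\item[$c)$] Every universal mixture has $E_\infty<\infty$ on some sequence
with $d_n\geq g(n)-O(1)$.
\end{itemize}
\end{corollary}

\begin{proof}
Each of $(b)$ and $(c)$ implies $(a)$ by Theorem~\ref{thLow}$(ii)$. Assume
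$(a)$, and choose recursive $\delta_t$ with
$0\leq\delta_t-\sqrt{12g(2t)/t}\leq2^{-t}$. Then $\sum_t\delta_t^3<\infty$.
Replace the finitely many $\delta_t>\frac13$ by $0$. For large $n$ we have
$\sum_{n/2\leq t\leq n}\delta_t^2\geq6g(n)$, so Theorem~\ref{thEx} with
$\alpha_t=1$ gives $(b)$ and $(c)$.
\end{proof}

For instance, a deficiency of at least $n^{1/3}/(\ln n)^p$ for all large $n$
is compatible with finite total error if and only if $p>\frac23$.

The improvement over \eqref{eqCS} is due to enumerability. It disappears at
the next level of the hierarchy.

\begin{theorem}[Approximable priors]\label{thAppr}
Let $\mu=\lambda$, and let $\delta_t\in[0,\frac13]$ be recursive with
$\sum_t\delta_t^2<\infty$. There are an approximable measure
$\rho\geq\frac13M$ and a sequence with $H_\infty<\infty$ and
$d_n=\sum_{t\leq n}\delta_t+O(1)$.
\end{theorem}

\begin{tablex}[Deficiency compatible with a finite Hellinger sum]
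Here $\mu=\lambda$, the sequence is $\rho$-random, and $H_\infty<\infty$. In
the last two rows the examples can be chosen to dominate $M$.
\begin{center}\upshape
\begin{tabular}{|l||c|c|l|}\hline
$\rho$ & $d_n$ is always & $d_n$ can be & Theorem\\ \hline\hline
estimable measure & $O(1)$ & $O(1)$ & \ref{thVovk} (Vovk)\\ \hline
enumerable semimeasure & $o(n^{1/3})$ & $n^{1/3-o(1)}$ &
  \ref{thLow} and \ref{thEx}\\ \hline
approximable measure & $O(n^{1/2})$ & $n^{1/2-o(1)}$ &
  \ref{thAppr} and Eq.\,\eqref{eqCS}\\ \hline
\end{tabular}
\end{center}
\end{tablex}

\section{The Lower Bound}\label{secLow}

Like Vovk, we square the likelihood ratio and discount it by the error. To
obtain an enumerable function we take the supremum over all approximations of
$\rho$. The difficulty is that the maximizing approximation depends on the
whole string. We handle this by following the largest approximation still
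under consideration, and discarding at random those that rise too quickly. A
relative rise of size $D$ contributes order $D^2$ to the expected square,
while the discarding removes order $\kappa D^3$. The difference is at most of
order $\kappa^{-2}$.

\begin{lemma}[Random truncation]\label{lemStep}
Let $\mu_a\geq\gamma$ with $\sum_a\mu_a=1$, and let $r_a\geq0$ with
$\sum_a\mu_ar_a\leq1$. Let $\kappa\geq1$, and let $U\geq1$ be a random
variable with $\Prob[U\geq u]=\exp(-\kappa(u-1)_+^2)$. Then
\[
  \sum_a\mu_a\,\E\big[\min\{U,r_a\}^2\big]\leq1+C_0\kappa^{-2},
  \qquad C_0:=34\gamma^{-12}.
\]
\end{lemma}

\begin{proof}
The function
\[
  \varphi(r):=\E\big[\min\{U,r\}^2\big]
  =\int_0^r2u\exp(-\kappa(u-1)_+^2)\,du
\]
is nondecreasing, so we may assume $\sum_a\mu_ar_a=1$. Let $D=\max_ar_a-1$.
The common value of $\sum_a\mu_a(1-r_a)_+$ and $\sum_a\mu_a(r_a-1)_+$ lies in
$[\gamma D,D]$. In particular $|r_a-1|\leq D/\gamma$ for all $a$.

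Suppose $\kappa D^2\geq9/\gamma^2$. We have
\[
  \varphi(r)\leq\min\{r,1\}+\sqrt{\pi/\kappa}+1/\kappa
  \leq\min\{r,1\}+3/\sqrt\kappa,
\]
and hence $\sum_a\mu_a\varphi(r_a)\leq1-\gamma D+3/\sqrt\kappa\leq1$.

Suppose $\kappa D^2<9/\gamma^2$. For $0\leq y\leq D$,
\[
  1-\exp(-\kappa y^2)\geq\frac{\kappa y^2}{1+\kappa y^2}
  \geq\frac{\gamma^2\kappa y^2}{10}.
\]
Therefore $\varphi(1+D)\leq(1+D)^2-\gamma^2\kappa D^3/15$. Using
$\varphi(r)\leq r^2$ for the other terms, we get
\[
  \sum_a\mu_a\varphi(r_a)\leq1+\frac{D^2}{\gamma^2}-\frac{\gamma^3\kappa D^3}{15}.
\]
The right side is largest at $D=10/(\gamma^5\kappa)$, where it equals
$1+\frac{100}3\gamma^{-12}\kappa^{-2}$.
\end{proof}

\begin{lemma}[Maximal inequality]\label{lemMax}
Let the measure $\mu$ satisfy \eqref{eqGamma}, let
$\rho_1\leq\rho_2\leq\dots$ be semimeasures, and let
$\kappa_1,\dots,\kappa_n\geq1$. Put $q_s=\rho_s/\mu$ and
$e_{s,t}(x)=(q_s(x_{1:t})/q_s(x_{<t})-1)_+^2$. For $x\in\X^n$ let
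\[
  F_\kappa(x)=\sup_s\;q_s(x)^2\exp\Big(-\sum_{t=1}^n\kappa_te_{s,t}(x)\Big),
\]
where terms with $q_s(x)=0$ are $0$. Then
$\sum_{x\in\X^n}\mu(x)F_\kappa(x)\leq\prod_{t=1}^n(1+C_0\kappa_t^{-2})$.
\end{lemma}

\begin{proof}
For a string $x$ of length $k\leq n$ and a finite set $S$ of indices, define
\[
  V(x,S)=\sum_{y\in\X^{n-k}}\frac{\mu(xy)}{\mu(x)}\,
  \max_{s\in S}\;q_s(xy)^2\exp\Big(-\sum_{t=k+1}^n\kappa_te_{s,t}(xy)\Big),
\]
with $\max\emptyset=0$. We show by backward induction on $k$ that
\begin{equation}\label{eqInd}
  V(x,S)\leq\Pi_k\max_{s\in S}q_s(x)^2,\qquad
  \Pi_k:=\prod_{t=k+1}^n(1+C_0\kappa_t^{-2}).
\end{equation}
The lemma follows by taking $x=\epsilon$ and letting $S$ increase to the set
of all indices.

For $k=n$ there is nothing to prove. Let $k<n$. Indices with $q_s(x)=0$
contribute nothing, so we remove them and assume that $S$ is still nonempty.
Put
\[
  q=\max_{s\in S}q_s(x),\qquad u_{s,a}=q_s(xa)/q,\qquad
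  r_a=\max_{s\in S}u_{s,a}.
\]
Because the semimeasures increase with $s$, all these maxima are attained at
the same index $\max S$. Hence $\sum_a\mu(a|x)r_a\leq1$.

Let $U$ be as in Lemma~\ref{lemStep} with $\kappa=\kappa_{k+1}$, and let
$S_a=\{s\in S:u_{s,a}\leq U\}$. Since $q_s(xa)/q_s(x)\geq u_{s,a}$,
\[
  \exp(-\kappa_{k+1}e_{s,k+1}(xa))\leq\Prob[U\geq u_{s,a}]=\Prob[s\in S_a].
\]
A maximum of expectations is at most the expectation of the maximum. With the
induction hypothesis this gives
\[
  V(x,S)\leq\sum_a\mu(a|x)\,\E[V(xa,S_a)]
  \leq\Pi_{k+1}\,q^2\sum_a\mu(a|x)\,\E\big[\min\{U,r_a\}^2\big].
\]
Lemma~\ref{lemStep} now yields \eqref{eqInd}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thLow}]
We pass from expected to individual bounds in the usual way (compare
\cite[Lem.13]{HM07}). Apply Lemma~\ref{lemMax} to a standard approximation of
$\rho$. For vectors $\kappa$ of positive integers, $F_\kappa(x)$ is enumerable
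in $(\kappa,x)$. Hence so is
\[
  P(x)=\sum_{\kappa\text{ of length }l(x)}2^{-K(\kappa)}\mu(x)F_\kappa(x)
  \exp\Big(-C_0\sum_t\kappa_t^{-2}\Big).
\]
By the lemma and Kraft's inequality, $\sum_xP(x)\leq1$. So
$x\mapsto\sum_yP(xy)$ is an enumerable semimeasure, and $P=O(M)$. Letting
$s\to\infty$ in the definition of $F_\kappa$ and using \eqref{eqRand}, we get
\[
  \ln F_\kappa(\omega_{1:n})\geq2(d_n-\ln c)-\sum_{t\leq n}\kappa_te_t .
\]
Combining the two facts shows that, simultaneously for all $n$ and $\kappa$,
\begin{equation}\label{eqMaster}
  d_n\leq\sum_{t=1}^n\big(\kappa_te_t+C_0\kappa_t^{-2}\big)+K(\kappa)\ln2+O(1).
\end{equation}

Consider a block of $m$ times on which the $e_t$ sum to $A$. On this block
choose the constant value
$\kappa_t=\lceil(m/(A+m^{-2}))^{1/3}\rceil\in\{1,\dots,m\}$. The block then
contributes at most $A+(1+C_0)m^{1/3}A^{2/3}+C_0$ to the sum in
\eqref{eqMaster}. Since $A\leq m/\gamma^2$, this is at most
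$C_1(m^{1/3}A^{2/3}+1)$, where $C_1$ depends only on $\gamma$.

$(i)$ Use the single block $\{1,\dots,n\}$. Then $K(\kappa)=O(\log(n+1))$.

$(iii)$ Let $A_j=\sum_{2^j\leq t<2^{j+1}}e_t$ and $2^J\leq n<2^{J+1}$. Use the
dyadic blocks, cutting the last one off at $n$. Then $\kappa$ is described by
$J+2$ integers not exceeding $n$, so
\begin{equation}\label{eqDyad}
  d_n\leq C_1\sum_{j=0}^J2^{j/3}A_j^{2/3}+O((J+1)^2).
\end{equation}
If $E_\infty<\infty$, then $A_j\to0$, and the right side is $o(2^{J/3})$.

$(ii)$ By H\"older's inequality,
\[
  \Big(\sum_{j\leq J}2^{j/3}A_j^{2/3}\Big)^{3/2}
  \leq\Big(\sum_{j\leq J}2^{j/3}\Big)^{1/2}\sum_{j\leq J}2^{j/3}A_j
  \leq3\cdot2^{J/6}\sum_{j\leq J}2^{j/3}A_j .
\]
Together with \eqref{eqDyad} this gives, for some $C_2$ depending only on
$\gamma$,
\[
  \sum_{2^J\leq n<2^{J+1}}\big((d_n)_+/n\big)^{3/2}
  \leq C_2\sum_{j\leq J}2^{(j-J)/3}A_j+O\big((J+1)^32^{-J/2}\big).
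\]
Summing over $J$ proves $(ii)$.
\end{proof}

\section{The Construction}\label{secEx}

Throughout this section $\delta_t$, $\alpha_t$ and $\nu$ are as in
Theorem~\ref{thEx}. Hutter and Muchnik \cite{HM07} follow the leftmost path on
which $M$ stays below a given measure, and fill the region to its left with
mass. This makes the predictions oscillate. We keep the idea of filling up to
a given measure, but change the order. Mass is poured in small drops, and at
each string a drop goes to the child with less mass unless that child is
already above its capacity $\nu$.

The capacities of the children of $x$ differ by $\delta_t\nu(x)$, where
$t=l(x)+1$. If no other mass arrives, only about a fraction $\delta_t$ of the
drops that fill $x$ meets a noticeable imbalance, and its relative size is at
most $\delta_t$. This explains the cubes. To be universal, however, the
semimeasure must also absorb mass required by $M$, at times and places that we
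do not control. The main work is to show that this adds only a constant to the
total cost.

\para{Greedy paths}
Given a semimeasure $\sigma$, call $x$ \emph{open} if $\sigma(y)\leq\nu(y)$
for all prefixes $y$ of $x$. An open string has an open child, because
$\sigma(x0)+\sigma(x1)\leq\nu(x0)+\nu(x1)$. If $\epsilon$ is open, the
\emph{greedy path} of length $n$ starts at $\epsilon$ and moves $n$ times to
an open child. If both children are open it takes the one with the smaller
$\sigma$-value, and child $0$ in case of a tie. For $l(z)=n$ let
\[
  \cost(\sigma,z)=\sum_{t=1}^n\alpha_t
  \Big(\frac{\sigma(z_{<t}z_t)-\sigma(z_{<t}\bar z_t)}{\nu(z_{<t})}\Big)^2 .
\]
Let $\cost^+(\sigma,z)$ be the same sum with each numerator replaced by its
positive part.

\begin{lemma}[Total cost of pouring]\label{lemPour}
Let $\sigma_1\leq\dots\leq\sigma_N$ be semimeasures. Let $z^i$ be the greedy
path of some length $n_i\geq1$ for $\sigma_i$. Suppose that
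$\sigma_{i+1}(x)\geq\sigma_i(x)+4^{-n_i}$ for all $i<N$ and all prefixes $x$
of $z^i$. Put $L=111+19\sum_t\alpha_t\delta_t^3$. Then
\begin{itemize}
\item[$i)$] $\sum_i4^{-n_i}\cost^+(\sigma_i,z^i)\leq L$,
\item[$ii)$] $\sum_i4^{-n_i}\cost(\sigma_i,z^i)\leq L$, provided that each
$\sigma_i$ is additive at its open strings.
\end{itemize}
\end{lemma}

\begin{proof}
We speak of drop $i$, of size $4^{-n_i}$, and say that it \emph{visits} the
proper prefixes of $z^i$. Fix $x$ of length $t-1$, and number its visits
$j=1,\dots,k$ in order. We measure mass in units of $\nu(x)$. If visit $j$ is
made by drop $i$, put
\[
  p_j(a)=\frac{\sigma_i(xa)}{\nu(x)},\qquad
  I_j=|p_j(1)-p_j(0)|,\qquad
  v_j=\frac{4^{-n_i}}{\nu(x)}\;\leq\;v:=\frac{4^{-t}}{\nu(x)}.
\]
Let $p_0(a)=0$, $\pi_a=\nu(a|x)\in[\frac13,\frac23]$ and
$\delta=\delta_t=\pi_1-\pi_0$. At each visit $x$ is open. So
$p_j(0)+p_j(1)\leq1$, and $xa$ is open if and only if $p_j(a)\leq\pi_a$.

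The string $x$ contributes $\alpha_t\nu(x)\sum_jv_jI_j^2$ to the sum in
$(ii)$. A visit with $I_j>0$ is \emph{uphill} if the drop moves to the child
with more mass, and \emph{downhill} otherwise. Only uphill visits contribute
to $(i)$.

\para{Uphill visits}
If visit $j$ is uphill and moves to $xa$, then $x\bar a$ is not open, so
\[
  \pi_{\bar a}<p_j(\bar a)<p_j(a)\leq\pi_a .
\]
Hence $a=1$, $I_j\leq\delta$, and $p_j(1)$ lies in the interval
$(\pi_0,\pi_1]$ of length $\delta$. Also $p_{j+1}(1)\geq p_j(1)+v_j$ if $j<k$.
So the $v_j$ of all uphill visits but the last sum to at most $\delta$, and
\begin{equation}\label{eqUp}
  \sum_{j\text{ uphill}}v_jI_j^2\leq\delta^3+v .
\end{equation}
Multiply by $\alpha_t\nu(x)$ and sum over $x$. Since
$\sum_t2^{t-1}4^{-t}=\frac12$, this proves $(i)$.

\para{Groups}
Define the increments
\[
  m_j(a)=p_j(a)-p_{j-1}(a)\geq0,\qquad m_j=m_j(0)+m_j(1),\qquad
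  b_j=m_j(1)-\pi_1m_j .
\]
Then $\sum_jm_j\leq1$ and $|b_j|\leq1$. Direct calculation gives
\begin{equation}\label{eqSplit}
  m_j(1)-m_j(0)=2b_j+\delta m_j,\qquad
  \sum_a\frac{m_j(a)^2}{\pi_a}-m_j^2=\frac{b_j^2}{\pi_0\pi_1}\geq4b_j^2 .
\end{equation}
For each bit $a$, cut the list $1,\dots,k$ after every visit that moves to
$xa$. We call the resulting nonempty intervals \emph{$a$-groups}. For an
$a$-group $G$, let $j^*\in G$ maximize $m_j(a)$, and put
\[
  m_G=\sum_{j\in G}m_j(a),\qquad R_G=m_G-m_{j^*}(a),\qquad
  \Delta_G=|m_{j^*}(1)-m_{j^*}(0)|+R_G .
\]
We have $m_G^2-\sum_{j\in G}m_j(a)^2\geq m_GR_G\geq R_G^2$. With
\eqref{eqSplit} this gives
\begin{equation}\label{eqGam}
  \Gamma(x):=\sum_a\sum_{a\text{-groups }G}\frac{m_G^2}{\pi_a}-\sum_jm_j^2
  \;\geq\;4\sum_jb_j^2+\sum_GR_G^2,
\end{equation}
where the last sum runs over the groups of both kinds.

\para{Downhill visits}
Assign a downhill visit that moves to $x\bar a$ to the $a$-group containing
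it. Let $G$ be an $a$-group with first element $j_0$ to which some visit is
assigned. We claim that $p_{j_0-1}(a)\leq p_{j_0-1}(\bar a)$. This is clear if
$j_0=1$. Otherwise visit $j_0-1$ moved to $xa$. At that time $x\bar a$ was
open, since it is still open at a later visit, so the claim follows from the
greedy rule.

Every visit $j$ assigned to $G$ therefore has
$I_j\leq\sum_{i=j_0}^j(m_i(a)-m_i(\bar a))$, and hence
\begin{equation}\label{eqQueue}
  I_j+\sum_{j_0\leq i\leq j,\;i\neq j^*}m_i(\bar a)\leq\Delta_G .
\end{equation}
In particular $I_j\leq\Delta_G$. Now let $j$ be the last visit assigned to
$G$. Every earlier assigned visit $i$ has $v_i\leq m_{i+1}(\bar a)$. By
\eqref{eqQueue}, the assigned visits other than $j$ and $j^*-1$ have total
size at most $\Delta_G$. So the visits assigned to $G$ contribute at most
$\Delta_G^3+2v\Delta_G^2$ to $\sum_jv_jI_j^2$.

For each $a$, the $\Delta_G$ of the $a$-groups sum to at most
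$\sum_jm_j\leq1$. Moreover, by \eqref{eqSplit},
\[
  \Delta_G^3\leq(2|b_{j^*}|+\delta m_{j^*}+R_G)^3
  \leq72b_{j^*}^2+9\delta^3m_{j^*}+9R_G^2 .
\]
Each index serves as $j^*$ for at most two groups. Using \eqref{eqGam}, we
conclude that
\begin{equation}\label{eqDown}
  \sum_{j\text{ downhill}}v_jI_j^2\leq36\,\Gamma(x)+18\delta^3+4v .
\end{equation}

\para{Telescoping}
It remains to sum $\nu(x)\Gamma(x)$ over the tree, and here we use additivity.
For a string $y$, list the values $\sigma_i(y)$ at the visits to $y$, preceded
by $0$. Let $f(y)$ be the last entry of this list. Let $Q(y)$ be the sum of
the squares of its consecutive differences, divided by $\nu(y)$. By additivity
at $x$,
\[
  Q(x)=\nu(x)\sum_jm_j^2,\qquad f(x)=\nu(x)\big(p_k(0)+p_k(1)\big).
\]
Every drop that visits $xa$ ends an $a$-group at $x$. So each difference in
the list for $xa$ is a sum of the numbers $\nu(x)m_G$ over consecutive
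$a$-groups. The groups after the last visit to $xa$ add up to
\[
  \ell_a:=\nu(x)p_k(a)-f(xa)\leq\nu(x)\leq3\nu(xa).
\]
Merging nonnegative numbers does not decrease the sum of their squares, so
\[
  \nu(x)\sum_{a\text{-groups }G}\frac{m_G^2}{\pi_a}
  =\sum_{a\text{-groups }G}\frac{(\nu(x)m_G)^2}{\nu(xa)}
  \leq Q(xa)+\frac{\ell_a^2}{\nu(xa)}\leq Q(xa)+3\ell_a .
\]
Since $\ell_0+\ell_1=f(x)-f(x0)-f(x1)$, the function $\Phi=3f-Q$ satisfies
\[
  \nu(x)\Gamma(x)\leq\Phi(x)-\Phi(x0)-\Phi(x1).
\]
Both $\Gamma$ and $\Phi$ vanish outside the finite set of visited strings.
Hence $\sum_x\nu(x)\Gamma(x)\leq\Phi(\epsilon)\leq3$.

Add \eqref{eqUp} and \eqref{eqDown}, multiply by $\alpha_t\nu(x)$, and sum
over $x$. As $\Gamma\geq0$ and $\alpha_t\leq1$, the total is at most
$108+19\sum_t\alpha_t\delta_t^3+\frac52\leq L$.
\end{proof}

The lemma shows that little mass can be poured along expensive paths. We may
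therefore keep pouring until the greedy path is cheap. Below, $\nu_z$ denotes
the measure $\nu$ conditioned on the sequence starting with $z$. It equals $1$
on the prefixes of $z$.

\begin{proof}[Proof of Theorem~\ref{thEx}$(i)$]
We first extract from $M$ a part that suffices for dominance and is additive
where we need it. Let $M_n$ be a standard approximation of $M$. Call $x$
\emph{$n$-dead} if $M_n(y)>4\nu(y)$ for some prefix $y$ of $x$. Define
\[
  T_n(x)=\begin{cases}
    \frac14M_n(x)&\text{if $x$ is $n$-dead or $l(x)>n$,}\\
    T_n(x0)+T_n(x1)&\text{otherwise.}
  \end{cases}
\]
Backward induction on $l(x)$ gives $T_n\leq\frac14M_n$. So $T_n$ is a
semimeasure, and it is additive at all strings that are not $n$-dead. We also
have $T_n\leq T_{n+1}$. This is clear at strings that are $(n+1)$-dead or
longer than $n+1$. At all other strings both functions are additive, and
backward induction applies. Finally, $\frac14M_n\leq T_n+\nu$.

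Fix an integer $\Lambda\geq4L$ and start with $B=0$. In stage $n=1,2,\dots$
the current state is
\[
  \sigma=\tfrac14\nu+T_n+B,
\]
and we repeat the following step.
\begin{quote}
Compute the greedy path $z$ of length $n$ for $\sigma$. If
$\cost(\sigma,z)\leq\Lambda$, end the stage. Otherwise add the drop
$4^{-n}\nu_z$ to $B$.
\end{quote}
All quantities are rational, so the procedure is effective. If
$M_n(y)>4\nu(y)$, then $\sigma(y)\geq T_n(y)>\nu(y)$. Hence no open string is
$n$-dead, and $\sigma$ is additive at its open strings.

We claim that $B(\epsilon)\leq\frac14$ at all times. Suppose this holds before
each of the first $N$ drops. The states before these drops have
$\sigma(\epsilon)\leq\frac34$ and satisfy the assumptions of
Lemma~\ref{lemPour}$(ii)$. Each of the drops has cost above $\Lambda$, so
their total size is at most $L/\Lambda\leq\frac14$. This proves the claim. It
follows that every stage ends, since its drops all have the same size.

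Let $\rho$ be the limit of the states. It is an enumerable semimeasure. It is
universal, because $\rho\geq\frac14(\nu+T_n)\geq\frac1{16}M_n$ for all $n$.

By compactness there is a sequence $\omega$ such that each $\omega_{1:m}$ is a
prefix of the final greedy path of infinitely many stages. Passing to the
limit along these stages shows that, for every $m$, $\rho$ is additive at
$\omega_{1:m}$ and
\[
  \tfrac14\nu(\omega_{1:m})\leq\rho(\omega_{1:m})\leq\nu(\omega_{1:m}),\qquad
  \cost(\rho,\omega_{1:m})\leq\Lambda .
\]
Thus $M(\omega_{1:m})\leq16\nu(\omega_{1:m})$, so $\omega$ is $\nu$-random.
Put $x=\omega_{<t}$. Since $\rho(0|x)+\rho(1|x)=1$,
\[
  h_t\leq2\sum_a\big(\rho(a|x)-\tfrac12\big)^2
  =\big(\rho(1|x)-\rho(0|x)\big)^2
  \leq16\Big(\frac{\rho(x1)-\rho(x0)}{\nu(x)}\Big)^2 .
\]
Therefore $\sum_t\alpha_th_t\leq16\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thEx}$(ii)$]
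Let $\rho=\sum_jw_j\eta_j$, and fix an integer $L'\geq L$. Given an index $i$,
compute a rational $\beta$ with $0<\beta\leq w_i$. The function
\[
  \tfrac12(\rho-\beta\eta_i)
  =\tfrac12\Big((w_i-\beta)\eta_i+\sum_{j\neq i}w_j\eta_j\Big)
\]
is a semimeasure that is enumerable uniformly in $i$. Let $T_n$ now be its
standard approximation. Run the procedure above with state $\sigma=T_n+B$,
with $\cost^+$ in place of $\cost$, and with $\Lambda=2L'/\beta$. By the same
induction, Lemma~\ref{lemPour}$(i)$ gives $B(\epsilon)\leq\beta/2$ and
$\sigma(\epsilon)\leq1$ at all times.

So for every $i$ the limit of $2B/\beta$ is a semimeasure, and we can compute
from $i$ a program that enumerates it. By the recursion theorem there is an
$i$ for which this limit is $\eta_i$. For this $i$ the states converge to
$\frac12\rho$. As before we obtain an $\omega$ with
$\rho(\omega_{1:m})\leq2\nu(\omega_{1:m})$ and
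$\cost^+(\frac12\rho,\omega_{1:m})\leq\Lambda$ for all $m$. Since $\rho$
dominates $M$, this $\omega$ is $\nu$-random.

Choose $w>0$ with $\rho\geq w\nu$. For $x=\omega_{<t}$ and $a=\omega_t$, the
semimeasure inequality gives
\[
  e_t=\Big(\frac{2\rho(xa)-\rho(x)}{\rho(x)}\Big)_+^2
  \leq\frac1{w^2}\Big(\frac{\rho(xa)-\rho(x\bar a)}{\nu(x)}\Big)_+^2 .
\]
Therefore $\sum_t\alpha_te_t\leq4\Lambda/w^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thEx}$(iii)$]
We compare with an intermediate measure, as in \cite{Vov87}. Let $\nu'$ be
defined like $\nu$, with biases $\delta_t/2$. For $|u|\leq\frac13$ we have
\[
  \frac{(1+u/2)^2}{1+u}\geq1+\frac{3u^2}{16}\geq\exp(u^2/6).
\]
So every $x$ of length $n$ satisfies
\[
  \Big(\frac{\nu'(x)}{\lambda(x)}\Big)^2
  \geq\frac{\nu(x)}{\lambda(x)}\exp\Big(\frac16\sum_{t\leq n}\delta_t^2\Big).
\]
Now $\nu'=O(M)$ everywhere, and $M=O(\nu)$ on the prefixes of a $\nu$-random
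sequence. Hence $2d_n\geq d_n+\frac16\sum_{t\leq n}\delta_t^2-O(1)$.
\end{proof}

\section{Approximable Priors}\label{secAppr}

An approximable prior can place its bets directly on a limit-computable
sequence, so no pouring is needed.

\begin{proof}[Proof of Theorem~\ref{thAppr}]
Let $Z_n=\prod_{t\leq n}(1+\delta_t)$ and $k_n=\lfloor\log_2Z_n\rfloor$, so
that $k_t-k_{t-1}\in\{0,1\}$. Let $\tau$ be the recursive measure that outputs
$0$ at the times with $k_t>k_{t-1}$, and a fair bit at all other times.

We have $M(\epsilon)\leq\tau(\epsilon)$, and every string with $M\leq\tau$ has
a child with $M\leq\tau$. Let $\omega$ be obtained by always taking the first
such child. It is computable from the halting problem, hence approximable.
Since $M>0$, we have $\tau(\omega_{1:n})=2^{k_n-n}$. Since $M$ dominates
$\tau$,
\[
  d_n=\ln Z_n+O(1)=\sum_{t\leq n}\delta_t+O(1).
\]

Define an approximable measure $\rho$ by
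$\rho(\omega_t|\omega_{<t})=\frac12(1+\delta_t)$ along $\omega$, and by
Solomonoff's normalization $\rho(a|x)=M(xa)/(M(x0)+M(x1))$ when $x$ is not a
prefix of $\omega$. Then $h_t\leq\delta_t^2$, so $H_\infty<\infty$. Along
$\omega$ we have $\rho(\omega_{1:n})=Z_n2^{-n}\geq M(\omega_{1:n})$. The step
that leaves $\omega$ has $\rho$-probability at least $\frac13$, and afterwards
$\rho(a|x)\geq M(a|x)$. Hence $\rho\geq\frac13M$.
\end{proof}

\section{Conclusions}\label{secConc}

A finite Hellinger sum against a universal enumerable semimeasure does not
certify randomness, but it does limit the deficiency. For the fair coin the
limit is given exactly by the convergence of $\sum_n(g(n)/n)^{3/2}$. The
critical exponent $1/3$ separates enumerable priors both from estimable
measures and from approximable priors. The lower bound and the construction
rest on the same fact: when mass can only be added, a bet of relative size $D$
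yields a gain of order $D^2$ at an average squared error of order $D^3$.

Two questions remain. First, the semimeasure of Theorem~\ref{thEx}$(i)$ is
additive along $\omega$, whereas a universal mixture loses mass at every
string \cite{WSH11}. So we do not know whether $H_\infty<\infty$ for $M$
itself implies randomness. Our examples show that a proof would have to use
more than enumerability and dominance, and more than the overshoot. Second, we
have not determined whether the Hellinger version of Theorem~\ref{thLow} holds
without the lower bound \eqref{eqGamma} on the conditional probabilities.

\end{document}
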